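# Square-Root Laws for Record-Level Privacy in Over-the-Air Federated Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated distillation (FD), each of $M$ wireless devices reports the class averages of its predictions on $B$ private samples. One sample appears to have influence $O(1/B)$ on this report, but it has also trained the model that makes the predictions. In this paper, we determine how much privacy a large local dataset provides once training is accounted for. For convex models, the minimax error under $(\varepsilon,\delta)$-differential privacy is of order $1/(M\varepsilon\sqrt B)$ up to logarithms, and an over-the-air protocol attains it. For general models and a fixed number of classes, the minimax error is $\ln(1+\sqrt{M\varepsilon/B})/(M\varepsilon)$ up to constants, where a trusted curator is allowed. Hence more local data removes only a logarithm until $B$ reaches $M\varepsilon$. Neither law depends on the dimension, smoothness or conditioning of the model.

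## I. Introduction

Federated distillation (FD) lets wireless devices (WDs) cooperate by exchanging per-class averages of their model outputs [2]. These short messages can be summed by a multiple-access channel, whose noise can also provide differential privacy (DP) against the parameter server (PS) [3]. Hu, Yan and Zhang [1] combined these ideas. With $M$ WDs and $B$ samples per WD, their noise is calibrated to a sensitivity of order $1/(MB)$, whatever the model size.

However, the sensitivity calculation in [1, Lemma 1] evaluates two neighboring datasets at the same model parameter. This is appropriate for a frozen model, as in private prototype learning [4]. In FD, the local model is trained on the raw data, so one sample can move the predictions on all the others. This raises a basic question: *how fast can the cost of privacy decrease with $B$ when the reporting model is itself trained?*

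Existing results do not settle this question. Stability bounds for private prediction [5] depend on Lipschitz constants and on norm bounds or regularization. Private bilevel optimization [6] avoids the inner dimension, but it requires a strongly convex inner problem and depends on its conditioning. Results on private stationary points [7], [8] treat averages of per-sample losses, a structure that local training destroys within each WD. Private aggregative games [9] and model personalization [10] protect an entire user, so they do not capture the benefit of protecting one sample out of $B$.

We answer the question with matching bounds. The contributions are as follows. 1) We show that the calibration of [1] can reveal a sample almost with certainty, and we repair it for convex models. 2) For convex models, we give an over-the-air protocol that is minimax optimal up to logarithms, including its dependence on the number of classes. 3) For general models, we determine the minimax error up to factors depending only on the number of classes. The converse holds over any channel, while the matching mechanism uses a trusted curator.

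## II. System Model

### A. FD System

WD $i\in\{1,\dots,M\}$ holds samples $(u_i^b,v_i^b)$, $b=1,\dots,B$, with $B/K$ samples from each of $K\ge2$ classes. Let $\Sigma$ be the probability simplex in $\mathbb R^K$.

A *model* consists of a compact parameter set $\Theta$, predictions $G_\theta(u)\in\Sigma$, and a loss $f(\theta;u,v)\in[0,f_{\max}]$, both continuous in $\theta$. The model is *convex* if $\Theta$ is convex, $G_\theta$ is affine in $\theta$, and $f$ is convex in $\theta$. An example is a weighted ensemble of any number of fixed networks under the squared loss.

A *teacher* is a point $r=(r^1,\dots,r^K)$ of $\mathcal Q=\Sigma^K$. We use the norm $\|r\|^2=\frac1K\sum_k\|r^k\|_2^2$ and its inner product. The set $\mathcal Q$ has dimension $d=K(K-1)$ and diameter $\sqrt2$. As in [1], the local objective and the local knowledge are

$$F_i(\theta;r)=\frac1B\sum_{b=1}^B\Big[f(\theta;u_i^b,v_i^b)+\gamma\|G_\theta(u_i^b)-r^{v_i^b}\|_2^2\Big],\qquad q_i^k(\theta)=\frac KB\sum_{b:\,v_i^b=k}G_\theta(u_i^b).\tag{1}$$

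We assume $\kappa:=f_{\max}/\gamma\ge1$. For $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$, the global knowledge is $q(\boldsymbol\theta)=\frac1M\sum_iq_i(\theta_i)$.

### B. DP Requirement

Labels are treated as public, since class counts enter the transceiver of [1]. Two datasets are neighbors if they differ in one feature vector. An output $Y$ is $(\varepsilon,\delta)$-DP if

$$\Pr\{Y\in O\}\le e^\varepsilon\Pr\{Y'\in O\}+\delta$$

for all neighbors and all events $O$. Throughout, $0<\varepsilon\le1$ and $\delta\le1/2$, with $\delta>0$ whenever Gaussian noise is used.

### C. Over-the-Air Knowledge Aggregation

We adopt the aligned transceiver of [1], which uses $K^2$ time slots per round. WD $i$ sends $P_{1,i,t}\sqrt K\,q_i$ through the channel $h_{i,t}$, where $P_{1,i,t}=\lambda/(M\sqrt K h_{i,t})$ and $|P_{1,i,t}|^2\le P_i$. After division by $\lambda$, the PS obtains

$$y_t=q(\boldsymbol\theta_t)+\xi_t.\tag{2}$$

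The entries of $\xi_t$ are independent $\mathcal N(0,\nu/K)$ variables, so $\mathbb E\|\xi_t\|^2=\nu$. Suppose that the receiver noise variance is $\sigma_n^2$ and that $|h_{i,t}|^2P_i\ge\Gamma>0$. Then every $\nu\ge\nu_0:=\sigma_n^2/(M^2\Gamma)$ is obtained by a feasible choice of $\lambda$.

## III. Theoretical Analysis and Problem Formulation

In this section, we bound the influence of one sample on trained models, translate it into noise requirements, and state the minimax problem.

### A. Sensitivity Analysis

The bias-variance identity within each class gives, for every $r\in\mathbb R^{K\times K}$,

$$\mathcal L(\boldsymbol\theta;r):=\frac1{\gamma M}\sum_iF_i(\theta_i;r)=V(\boldsymbol\theta)+\|r-q(\boldsymbol\theta)\|^2,\tag{3}$$

where $V$ does not depend on $r$. Let each WD select a minimizer $\theta_i(r)$ of (1) by a measurable rule that uses only its own data and $r$. Define

$$\Psi(r)=\min_{\boldsymbol\theta}\mathcal L(\boldsymbol\theta;r),\qquad Q(r)=q(\boldsymbol\theta(r)),\qquad R(r)=\|r-Q(r)\|.$$

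Thus $Q(r)$ is the knowledge returned after training against $r$, and $R(r)=0$ at an FD fixed point.

***Lemma 1:*** For neighboring datasets and $r\in\mathcal Q$,

$$|\Psi(r)-\Psi'(r)|\le\frac{3\kappa}{MB},\qquad\|Q(r)-Q'(r)\|\le\frac{\sqrt2}M.\tag{4}$$

For a convex model, we also have, for all $\boldsymbol\theta$ and $\tilde r\in\mathcal Q$,

$$\|Q(r)-Q'(r)\|\le\frac1M\sqrt{\frac{5\kappa}B},\tag{5}$$

$$\|q(\boldsymbol\theta)-Q(r)\|^2\le\mathcal L(\boldsymbol\theta;r)-\Psi(r),\tag{6}$$

$$\|Q(r)-Q(\tilde r)\|^2\le\langle Q(r)-Q(\tilde r),r-\tilde r\rangle.\tag{7}$$

*Proof:* See Appendix A.

The bound (5) is an instance of stability under quadratic growth [11]. The growth comes from the distillation term itself, so no parameter regularization is needed.

### B. DP Analysis

We use the following standard form of adaptive Gaussian composition (cf. [12]).

***Lemma 2:*** Suppose that $\boldsymbol\theta_t$ is determined by the data and $y_1,\dots,y_{t-1}$. The transcript $(y_1,\dots,y_T)$ is $(\varepsilon,\delta)$-DP if, for all neighbors and every fixed transcript,

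$$\sum_{t=1}^T\|q(\boldsymbol\theta_t)-q'(\boldsymbol\theta_t')\|^2\le\frac{\nu\varepsilon^2}{4K^2\ln(1/\delta)}.$$

*Proof:* See Appendix A.

By (5), fully trained convex models are therefore protected when $\nu\ge T\alpha^2$, where

$$\alpha=\frac K{M\varepsilon}\sqrt{\frac{20\kappa\ln(1/\delta)}B}.\tag{8}$$

The protocol of [1] instead takes one gradient step per round, with $\eta_t=\eta_0/\sqrt t$. Its calibration [1, Eq. (20)] is $\nu=4KT\ln(1/\delta)/(MB\varepsilon)^2$. The next result examines this protocol from a data-independent initialization.

***Proposition 1:***

1. Fix $M,\varepsilon,\delta$ and $K=2$. There is a smooth bounded model on $\Theta=\mathbb R$, independent of $B$, for which this calibration fails. After $T=O(\ln^2B)$ rounds, the PS distinguishes two neighboring datasets with probability tending to one as $B\to\infty$.
2. Consider a convex model whose parameter set has nonempty interior. Suppose each summand in (1) is $C^2$, with gradient norm at most $S$ and Hessian norm at most $L_1$ for $r\in\mathcal Q$. Project the parameters onto $\Theta$ and the teacher onto $\mathcal Q$ in every round. If $\eta_0\le\min\{1/(2L_1),Bf_{\max}/(2S^2)\}$ and $\nu\ge4T\alpha^2$, the transcript is $(\varepsilon,\delta)$-DP.

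*Proof:* See Appendix B.

### C. Problem Formulation

FD has converged when the teacher agrees with the global knowledge and the local models are trained against that teacher. We measure both requirements by

$$\mathcal E(r,\boldsymbol\theta)=\Big(\|r-q(\boldsymbol\theta)\|^2+\mathcal L(\boldsymbol\theta;r)-\Psi(r)\Big)^{1/2}.\tag{9}$$

The first term is the aggregation error that enters the convergence bound of [1]. The remainder is the average local training gap divided by $\gamma$. In particular, $\mathcal E(r,\boldsymbol\theta(r))=R(r)$. We study

$$\text{(P1)}\qquad\mathcal E^*=\sup_{\text{models}}\ \inf_{\text{schemes}}\ \sup_{\text{datasets}}\ \mathbb E\,\mathcal E(r,\boldsymbol\theta),$$

with $f_{\max}$ and $\gamma$ fixed. A scheme may use all the data to choose $(r,\boldsymbol\theta)$, and only $r\in\mathcal Q$ must be $(\varepsilon,\delta)$-DP. A lower bound for (P1) thus covers every channel, training algorithm and number of rounds. We write $\mathcal E^*_{\rm cvx}$ when the supremum is restricted to convex models.

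## IV. Optimal Learning-Privacy Trade-offs

### A. Convex Models

We adapt recursive regularization [13], which has also been used for monotone operators [14] and private optimization [15]. In every round, the WDs train against the current teacher and transmit their usual class averages.

Choose $J\ge1$ and $T=Jn$, where $n$ is a multiple of $3\cdot2^J$. Let $\Lambda_j=2^{j-J}$, and let $x_0=c_1$ be the teacher with all entries $1/K$. Stage $j=1,\dots,J$ starts at $r=x_{j-1}$ and performs $3/\Lambda_j$ updates

$$r\leftarrow\Pi_{\mathcal Q}\left(\frac{\bar y+\Lambda_jc_j}{1+\Lambda_j}\right).\tag{10}$$

Here $\Pi_{\mathcal Q}$ is the projection onto $\mathcal Q$, and $\bar y$ averages $n\Lambda_j/3$ receptions of $Q(r)$. At the end of the stage, the PS sets $x_j=r$ and $c_{j+1}=(c_j+x_j)/2$. The output is $(x_J,\boldsymbol\theta(x_J))$.

***Theorem 1:*** For every convex model, this protocol with $\nu=\max\{\nu_0,T\alpha^2\}$ meets the power constraints, has an $(\varepsilon,\delta)$-DP transcript, and satisfies

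$$\mathbb E\,\mathcal E\le3\cdot2^{-J}+2J^{3/2}\max\Big\{\alpha,\sqrt{\nu_0/T}\Big\}.\tag{11}$$

In particular, $J=\lceil\log_2(1+1/\alpha)\rceil$ and $T\ge\nu_0/\alpha^2$ give $\mathbb E\,\mathcal E\le5J^{3/2}\alpha$. Conversely, if $M\ge2$, $B\ge2\kappa K$ and $\delta\le1/(13M)$, then

$$\mathcal E^*_{\rm cvx}\ge\frac1{1600}\sqrt{\frac\kappa B}\,\min\Big\{1,\frac K{M\varepsilon}\Big\}.\tag{12}$$

*Proof:* See Appendix C.

For $M\varepsilon\ge K$, the two bounds differ by $O(J^{3/2}\sqrt{\ln(1/\delta)})$. Up to this factor, a trusted curator cannot outperform analog aggregation. Moreover, (11) is nonincreasing in $T$. In contrast to the finite optimal horizon in [1, Proposition 2], additional rounds never worsen this guarantee.

### B. General Models

Without convexity, one sample can switch a WD to entirely different predictions. By (4), however, it barely changes the minimum loss. We therefore let a curator sample $r\in\mathcal Q$ with density proportional to

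$$\exp\big(-\beta\Psi(r)-\beta'R(r)\big),\qquad\beta=\frac{MB\varepsilon}{12\kappa},\quad\beta'=\frac{M\varepsilon}{4\sqrt2},\tag{13}$$

after which the WDs train against $r$. This combines the exponential mechanism [17], applied to a partially minimized loss as in [10], with the gradient-norm score of [18].

Although $R$ may be discontinuous, the next inequality shows that teachers with small $R$ carry substantial weight. Its proof uses the sliding-paraboloid method from elliptic regularity theory [19].

***Lemma 3:*** For every model, every dataset and all $\beta,t>0$,

$$\int_{\mathcal Q}e^{-\beta(\Psi+tR^2)}\ge(1+t)^{-d}\int_{\mathcal Q}e^{-\beta\Psi}.$$

*Proof:* See Appendix D.

***Theorem 2:*** Let $\omega=\kappa M\varepsilon/B$. If $M\varepsilon\ge40$, $B\ge\kappa$ and $0\le\delta\le1/M$, then

$$\frac{\ln(1+\sqrt\omega)}{100\,M\varepsilon}\ \le\ \mathcal E^*\ \le\ \frac{13\,d\,\ln(1+\sqrt{\omega/d})}{M\varepsilon}.\tag{14}$$

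The upper bound is achieved by (13), which is $(\varepsilon,0)$-DP.

*Proof:* See Appendix D.

For fixed $K$, there is a transition at $B\approx\kappa M\varepsilon$. Below it, the error is of order $\ln(2+\omega)/(M\varepsilon)$, so more local data hardly helps. Above it, the error is of order $\sqrt{\kappa/(MB\varepsilon)}$, which exceeds the convex rate by $\sqrt{M\varepsilon}$ up to logarithms.

Standard covering arguments for the two separate scores give the two branches of the upper bound with extra logarithms. Lemma 3 removes these, and the converse shows that the remaining logarithm is necessary. In the hard instance, each local objective is linear in one scalar parameter. The lower bound is therefore unrelated to the difficulty of local training.

## V. Numerical Results

We evaluate the sensitivity formulas at the system size of [1], namely $M=50$, $K=10$ and $B=1200$, with $\kappa=1$. These are evaluations of the bounds, not training experiments. The last column is the squared sensitivity relative to a frozen model, which determines the Gaussian noise power.

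| Local model | Worst-case sensitivity of $q_i$ | Value | Relative noise power |
|---|---|---|---|
| Frozen | $\sqrt{2K}/B$ | $0.0037$ | $0$ dB |
| Trained, convex | $\frac12\sqrt{\kappa/B}$ to $\sqrt{5\kappa/B}$ | $0.014$ to $0.065$ | $11.8$ to $24.8$ dB |
| Trained, general | $\sqrt2$ | $1.41$ | $51.6$ dB |

The lower convex value is attained at the uniform teacher by negating one key in Appendix C. The general value is attained by the model of Appendix D with $a=1/\sqrt2$, when one threshold crosses the teacher. The constants in (11) and (14) are not optimized, and these upper bounds become informative only for larger systems.

## VI. Conclusions

This paper determined how the local dataset size affects record-level privacy in FD. Training changes the optimal dependence from $1/B$ to $1/\sqrt B$. For general models, even this gain begins only at $B\approx\kappa M\varepsilon$. The sharp dependence on $K$ in (14) remains open, as does the question of whether plain Gaussian over-the-air aggregation can attain (14).

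## Appendix A: Proof of Lemmas 1 and 2

Each summand in (1) lies in $[0,3f_{\max}]$. Hence $|\mathcal L-\mathcal L'|\le3\kappa/(MB)$ uniformly in $\boldsymbol\theta$, and the same holds for the minima. Only one WD changes its response, and $\mathcal Q$ has diameter $\sqrt2$. This proves (4).

If the predictions at WD $i$ change by $\Delta_1,\dots,\Delta_B$, Jensen's inequality gives

$$\|\Delta q_i\|^2\le\frac1B\sum_b\|\Delta_b\|_2^2.\tag{15}$$

Now let the model be convex, and let $\theta^*$ minimize $F_i=F_i(\cdot;r)$. Put $A=\frac\gamma B\sum_b\|G_\theta(u_i^b)-G_{\theta^*}(u_i^b)\|_2^2$. For $0<s<1$,

$$F_i(\theta^*)\le F_i((1-s)\theta^*+s\theta)\le(1-s)F_i(\theta^*)+sF_i(\theta)-s(1-s)A.$$

Rearranging, dividing by $s$ and letting $s\to0$ yields

$$A\le F_i(\theta)-F_i(\theta^*).\tag{16}$$

Averaging over the WDs and using (15) and Jensen's inequality proves (6). Adding (6) for $(\boldsymbol\theta(\tilde r),r)$ and for $(\boldsymbol\theta(r),\tilde r)$, and expanding by (3), proves (7).

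For (5), let sample $b_0$ of WD $i$ be replaced, and let $\theta,\theta'$ be the two minimizers. Adding (16) for the two datasets gives

$$\frac{2\gamma}B\sum_{b\ne b_0}\|\Delta_b\|_2^2\le(F_i-F_i')(\theta')+(F_i'-F_i)(\theta)\le\frac{6f_{\max}}B.$$

Since $\|\Delta_{b_0}\|_2^2\le2$, we get $\sum_b\|\Delta_b\|_2^2\le3\kappa+2\le5\kappa$. Now (15) proves (5).

For Lemma 2, put $\mu_t^2=K^2\|q(\boldsymbol\theta_t)-q'(\boldsymbol\theta_t')\|^2/\nu$ and $\mu^2=\varepsilon^2/(4\ln(1/\delta))$. Given the past, the log-likelihood ratio $Z_t$ of round $t$ has law $\mathcal N(\mu_t^2/2,\mu_t^2)$. Thus, for $s>0$, the products of $\exp(sZ_t-s(s+1)\mu_t^2/2)$ form a martingale. Since $\sum_t\mu_t^2\le\mu^2$ on every transcript,

$$\mathbb E\,e^{s\sum_tZ_t}\le e^{s(s+1)\mu^2/2}.$$

By the Chernoff bound, with probability at least $1-\delta$,

$$\sum_tZ_t\le\mu^2/2+\mu\sqrt{2\ln(1/\delta)}\le\varepsilon.$$

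This implies $(\varepsilon,\delta)$-DP. ∎

## Appendix B: Proof of Proposition 1

We use the following notation here and in Appendix D. For $|z|\le1/\sqrt2$, let

$$p(z)=\Big(\tfrac12+\tfrac z{\sqrt2},\ \tfrac12-\tfrac z{\sqrt2},\ 0,\dots,0\Big)\in\Sigma.$$

The teacher with all rows $p(z)$ moves along a line at unit speed. Let $x(r)$ be the coordinate of the orthogonal projection of $r$ onto this line.

*Part 1.* Choose a smooth $\phi$ with $0\le\phi'\le1$ that equals $0$ on $(-\infty,1]$ and $1/2$ on $[2,\infty)$. Take

$$G_\theta(u)=p(\phi(\theta)),\qquad f(\theta;u,v)=2+\cos\theta-u\sin\theta,\qquad u\in\{0,1\}.$$

Let $\gamma=\eta_0=1/10$ and $B\ge10$, and initialize all parameters at zero. A WD whose features are all zero stays at zero under every teacher. Compare the all-zero dataset with one that has a single feature equal to one.

Let $T=\lceil C\ln^2B\rceil$ for a large absolute constant $C$. Then $T\nu\to0$. Hence, with probability tending to one, $\|\xi_t\|<1/(8M)$ for all $t\le T$. We work on this event.

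In the second dataset, the affected WD updates by

$$\theta\leftarrow\theta+\eta_t\Big[\sin\theta+\frac{\cos\theta}B-2\gamma\phi'(\theta)\big(\phi(\theta)-x(y_t)\big)\Big].$$

The last term vanishes outside $[1,2]$ and has magnitude at most $1/5$. The bracket is therefore at least $(\theta+1/B)/4$ on $[0,2]$. So $\theta+1/B$ grows by a factor of at least $1+\eta_t/4$ per round until $\theta>2$. This occurs before round $T$ for large $C$.

Steps are shorter than one, so the parameter enters $[2,4]$. On that interval, the update map is increasing and moves both endpoints inward. The parameter therefore stays there.

Consequently, $x(y_T)>3/(8M)$ for the second dataset, whereas $x(y_T)<1/(8M)$ for the first.

*Part 2.* Fix a transcript. Only the WD containing the replaced sample $b_0$ has two different trajectories. Write $w_t=\theta_t-\theta_t'$, and let $\ell,\ell'$ be the two versions of the replaced summand in round $t$. The difference of the gradients is $H_tw_t+g_t$, where

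$$g_t=\big(\nabla\ell(\theta_t)-\nabla\ell'(\theta_t')\big)/B$$

and $H_t$ is the Hessian of the common part of the objective, averaged over the segment from $\theta_t'$ to $\theta_t$.

We have $0\preceq H_t\preceq L_1I$ and $\|g_t\|_2\le2S/B$. Convexity and boundedness of $\ell,\ell'$ give $-g_t^\top w_t\le6f_{\max}/B$. Since projection is nonexpansive,

$$\begin{aligned}\|w_{t+1}\|_2^2&\le\|w_t\|_2^2-2\eta_t(1-\eta_tL_1)w_t^\top H_tw_t+\frac{12\eta_tf_{\max}}B+\frac{8\eta_t^2S^2}{B^2}\\&\le\|w_t\|_2^2-\eta_tw_t^\top H_tw_t+\frac{16\eta_tf_{\max}}B.\end{aligned}$$

Let $\Delta_{b,t}$ be the difference of the predictions on sample $b$. The distillation term gives $w_t^\top H_tw_t\ge\frac{2\gamma}B\sum_{b\ne b_0}\|\Delta_{b,t}\|_2^2$. Telescoping from $w_1=0$ yields

$$\eta_T\sum_t\sum_{b\ne b_0}\|\Delta_{b,t}\|_2^2\le8\kappa\sum_t\eta_t\le16\kappa T\eta_T.$$

The replaced sample adds at most $2T$ to the double sum. By (15), the sum in Lemma 2 is at most $20\kappa T/(M^2B)$. Hence $\nu\ge4T\alpha^2$ suffices. ∎

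## Appendix C: Proof of Theorem 1

*Achievability.* Feasibility follows from $\nu\ge\nu_0$, and privacy follows from (5) and Lemma 2.

By (7), both $Q$ and $I-Q$ are nonexpansive, and $I-Q$ is monotone. The map $r\mapsto(Q(r)+\Lambda_jc_j)/(1+\Lambda_j)$ is a contraction of $\mathcal Q$. Its fixed point $z_j$ is determined at the start of stage $j$ and is the zero of the monotone map

$$A_j(r)=r-Q(r)+\Lambda_j(r-c_j).$$

Since $A_{j+1}(r)=A_j(r)+\Lambda_j(r-x_j)$, monotonicity of $A_j$ gives $\langle x_j-z_{j+1},z_{j+1}-z_j\rangle\ge0$. Therefore

$$\|x_j-z_{j+1}\|\le\|x_j-z_j\|,\qquad\|2z_{j+1}-z_j-x_j\|\le\|x_j-z_j\|.\tag{17}$$

Next, $R(z_j)=\Lambda_j\|z_j-c_j\|$, and

$$\Lambda_{j+1}(z_{j+1}-c_{j+1})=\Lambda_j(z_j-c_j)+\Lambda_j(2z_{j+1}-z_j-x_j).$$

Hence $R(z_{j+1})\le R(z_j)+\Lambda_j\|x_j-z_j\|$. Every teacher is within distance one of $c_1$, so $R(z_1)\le\Lambda_1$. As $R$ is $1$-Lipschitz and $\Lambda_J=1$,

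$$R(x_J)\le\Lambda_1+\sum_{j=1}^J\Lambda_j\|x_j-z_j\|.\tag{18}$$

Each update (10) has fresh zero-mean noise, so

$$\mathbb E\|r_{\rm new}-z_j\|^2\le(1+\Lambda_j)^{-2}\Big(\mathbb E\|r-z_j\|^2+\frac{3\nu}{n\Lambda_j}\Big).$$

For $0<\Lambda\le1$, we have $(1+\Lambda)^{-3/\Lambda}\le1/8$ and $\sum_{k\ge1}(1+\Lambda)^{-2k}\le1/(2\Lambda)$. Thus

$$\mathbb E\|x_j-z_j\|^2\le\frac1{64}\mathbb E\|x_{j-1}-z_j\|^2+\frac{3\nu}{2n\Lambda_j^2}.$$

Put $a_j=\Lambda_j(\mathbb E\|x_j-z_j\|^2)^{1/2}$ and $b=\sqrt{3\nu/(2n)}$. Then $a_1\le\Lambda_1/8+b$, and (17) gives $a_j\le a_{j-1}/4+b$. It follows that $\sum_ja_j\le\frac43(\Lambda_1/8+Jb)$. Substitution into (18) proves (11).

*Converse.* Let $D=K\lfloor K/2\rfloor\ge K^2/3$ and $\Theta=[-1,1]^D$. Write $|\theta|=\|\theta\|_2/\sqrt D$ and $\rho=\sqrt{\kappa/B}$.

Choose $D$ disjoint pairs of entries of a $K\times K$ array, each pair lying in one row. Let $U\theta$ have entries $\pm\theta_j\sqrt{K\kappa/(2DB)}$ on pair $j$ and zeros elsewhere. Then $\|U\theta\|=\rho|\theta|$. Since $B\ge2\kappa K$, the entries have magnitude at most $1/K$, so $c_1+U\theta\in\mathcal Q$.

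Features encode the class and whether the WD is active. The number of active WDs is

$$m=\min\Big\{\lfloor M/2\rfloor,\ \max\{1,\lfloor\sqrt D/(4\varepsilon)\rfloor\}\Big\}\ge\tfrac1{14}\min\{M,K/\varepsilon\}.$$

On class $k$, an active WD predicts row $k$ of $c_1+U\theta$. The other WDs predict the uniform vector. One sample of active WD $i$ carries a key $w_i\in\{\pm1\}^D$ and has loss $\frac{f_{\max}}2(1-w_i^\top\theta/D)$. All other losses vanish. This is a convex model.

Write $r=c_1+Ux+r_\perp$, with $r_\perp$ orthogonal to the range of $U$. Active WD $i$ minimizes $|\theta-x|^2-w_i^\top\theta/(2D)$. Hence

$$Q(r)=c_1+U\varphi(x),\qquad\varphi(x)=\frac1M\sum_{i\le m}\Pi_\Theta(x+w_i/4).$$

The map $\varphi$ is $\frac12$-Lipschitz. Its fixed point is $x^*=m\bar w/(4(M-m))$, where $\bar w$ is the average key, because the projections are inactive at $x^*$. Define the DP estimate $\hat w=\Pi_\Theta(4(M-m)x/m)$. By (6) and (9),

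$$\sqrt2\,\mathcal E\ge R(r)\ge\rho|x-\varphi(x)|\ge\frac\rho2|x-x^*|\ge\frac{\rho m}{8M}\cdot\frac{\|\hat w-\bar w\|_1}D.\tag{19}$$

It remains to show $\mathbb E\|\hat w-\bar w\|_1\ge D/10$ for some distribution of keys. We use the fingerprinting argument of [16]. Draw $\zeta$ uniformly from $[-1,1]^D$. Given $\zeta$, draw independent signs $w_{ij}$ with means $\zeta_j$.

- *Case I: $\sqrt D<4\varepsilon$.* Here $m=1$, and $w_1$ is uniform. Neighboring output laws have total variation distance at most $1-e^{-\varepsilon}+\delta<0.7$. Thus $\mathbb E|\hat w_j-w_{1j}|=1-\mathbb E[\hat w_jw_{1j}]\ge0.3$ for every $j$.

- *Case II: $\sqrt D\ge4\varepsilon$.* Put $Z_i=\hat w^\top(w_i-\zeta)$. Differentiating the law of the keys gives
$$\mathbb E\Big[\hat w_j\sum_i(w_{ij}-\zeta_j)\,\Big|\,\zeta\Big]=(1-\zeta_j^2)\,\partial_{\zeta_j}\mathbb E[\hat w_j\mid\zeta].$$
Integration by parts yields
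$$\sum_i\mathbb EZ_i=2\,\mathbb E[\zeta^\top\hat w]\ge\tfrac23D-2\,\mathbb E\|\hat w-\bar w\|_1.$$
Define $Z_i'$ in the same way, but compute $\hat w$ with the input key $w_i$ independently resampled given $\zeta$. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le D$. Its positive and negative parts thus have equal means, at most $\sqrt D/2$. Applying DP to both parts, which are bounded by $2D$, gives
$$\mathbb EZ_i\le\sinh(\varepsilon)\sqrt D+4D\delta.$$
Since $\sinh\varepsilon\le1.18\varepsilon$, $m\le\sqrt D/(4\varepsilon)$ and $m\delta\le1/26$, we obtain $\sum_i\mathbb EZ_i\le0.45D$. Hence $\mathbb E\|\hat w-\bar w\|_1\ge D/10$.

Substitution into (19) proves (12), because $80\sqrt2\cdot14<1600$. ∎

## Appendix D: Proof of Lemma 3 and Theorem 2

*Lemma 3.* For $r\in\mathcal Q$, choose a minimizer $P(r)$ of the continuous function $z\mapsto\Psi(z)+\|z-r\|^2/t$ on $\mathcal Q$. With $z=P(r)$, the pair $(z,\boldsymbol\theta(z))$ jointly minimizes

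$$V(\boldsymbol\theta)+\|z-q(\boldsymbol\theta)\|^2+\|z-r\|^2/t.$$

For fixed $\boldsymbol\theta$, the unique minimizer in $z$ is $(r+tq(\boldsymbol\theta))/(1+t)$, which lies in $\mathcal Q$. The resulting value is

$$V(\boldsymbol\theta)+\|r-q(\boldsymbol\theta)\|^2/(1+t).\tag{20}$$

It follows that $(1+t)z=r+tQ(z)$, so $\|z-r\|=tR(z)$. Comparison with the candidate $z=r$ gives

$$\Psi(P(r))+tR(P(r))^2\le\Psi(r).\tag{21}$$

The profile $\boldsymbol\theta(z)$ also minimizes (20). Let $\tilde z=P(\tilde r)$. Adding the optimality inequalities for (20) at $r$ and $\tilde r$ gives $\langle Q(z)-Q(\tilde z),r-\tilde r\rangle\ge0$. Therefore

$$(1+t)\|z-\tilde z\|=\|r-\tilde r+t(Q(z)-Q(\tilde z))\|\ge\|r-\tilde r\|.$$

Thus $P$ is injective with a $(1+t)$-Lipschitz inverse. By (21), the set $\{\Psi<s\}$ is the image under this inverse of a subset of $\{\Psi+tR^2<s\}$. Their $d$-dimensional volumes in $\mathcal Q$ satisfy

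$$\operatorname{vol}\{\Psi<s\}\le(1+t)^d\operatorname{vol}\{\Psi+tR^2<s\}.$$

Integrating against $\beta e^{-\beta s}\,ds$ proves the lemma.

*Achievability.* By (4), the exponent in (13) changes by at most $\varepsilon/2$ between neighbors. The normalized density therefore changes by a factor of at most $e^\varepsilon$.

Let $\pi\propto e^{-\beta\Psi}$ on $\mathcal Q$, let $Z=\mathbb E_\pi e^{-\beta'R}$, and let $\mu$ be the law (13). Since

$$0\le\mathrm{KL}(\mu\|\pi)=-\beta'\mathbb E_\mu R-\ln Z,$$

we have $\mathbb E_\mu R\le\ln(1/Z)/\beta'$. Put $s=\beta'/\sqrt{\beta d}=\sqrt{3\omega/(8d)}$. The inequality $\beta'R\le t\beta R^2+ds^2/(4t)$ and Lemma 3 give

$$\ln(1/Z)\le d\ln(1+t)+ds^2/(4t).$$

Choose $t=s^2+2s$. Since $\ln(1+s)\ge2s/(2+s)$, the right side is at most $\frac{17}8d\ln(1+s)$. This proves the upper bound in (14).

*Converse.* Set

$$\ell=\max\{1,\tfrac14\ln\omega\},\quad m=\lfloor\ell/\varepsilon\rfloor,\quad L=1+\lceil4e^{2\ell}\rceil,$$

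$$a^2=\frac{\min\{\omega,e^4\}}{20e^2},\quad h=\frac{ma}M,\quad W=(L+1)h.$$

Then $a^2<1/2$ and $L+1\le5e^{2\ell}$. We also have

$$5\ell e^{2\ell}\le M\varepsilon,\qquad20a^2\ell e^{2\ell}\le\omega.$$

For $\ell=1$, these follow from $M\varepsilon\ge40$ and the definition of $a$. For $\ell>1$, they follow from $e^{4\ell}=\omega\le M\varepsilon$ and $e^{2\ell}\ge e^2\ell$. Consequently,

$$Lm\le M,\qquad4aBW\le\kappa,\qquad\delta/\varepsilon\le1/(L-1).\tag{22}$$

Take $\Theta=[-a,a]$, and form $L$ groups of $m$ active WDs, with activity encoded in the features. Active WDs predict $p(\theta)$ on every sample. The other WDs predict $p(0)$ and have zero loss.

One sample of each active WD carries a threshold $\tau\in[-W,W]$ and has loss $f_{\max}/2+2\gamma B\tau\theta$. Its other samples have loss $\gamma\frac B{B-1}(a^2-\theta^2)$. By (22) and $a^2<1/2$, all losses lie in $[0,f_{\max}]$.

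Write $x=x(r)$. Up to terms independent of $x$ and $\theta$, an active WD has $F_i/\gamma=x^2-2\theta(x-\tau)$. If group $l$ has threshold $\tau_l$, then, away from the thresholds,

$$\tfrac12\partial_x\Psi=x-h\sum_{l=1}^L\operatorname{sgn}(x-\tau_l).\tag{23}$$

The base dataset has $\tau_l=(2l-L-1)h$. For this dataset, (23) is a sawtooth with values in $[-h,h]$ on $[-W,W]$.

For $j=1,\dots,L-1$, form dataset $j$ by moving the threshold of group $j$ to $-W$ and that of group $j+1$ to $W$. This changes only $2m$ samples. Let $I_j=(\tau_j,\tau_{j+1})$, using the base thresholds. The change lowers (23) by $2h$ on $(-W,\tau_j)$ and raises it by $2h$ on $(\tau_{j+1},W)$. Outside $[-W,W]$, (23) equals $x-Lh\operatorname{sgn}x$. Thus, for dataset $j$, (23) is at most $-h$ to the left of $I_j$ and at least $h$ to its right.

For any $\boldsymbol\theta$ and any $\tilde r\in\mathbb R^{K\times K}$, (3) and (9) give

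$$\Psi(\tilde r)\le\mathcal L(\boldsymbol\theta;r)+2\langle r-q(\boldsymbol\theta),\tilde r-r\rangle+\|\tilde r-r\|^2\le\Psi(r)+\big(\mathcal E(r,\boldsymbol\theta)+\|\tilde r-r\|\big)^2.$$

If $x(r)\notin I_j$, moving $x$ a further distance $h/2$ away from $I_j$ increases $\Psi$ by at least $h^2$. Hence $\mathcal E(r,\boldsymbol\theta)\ge h/2$ for every choice of local models.

We finish with a packing argument [20]. The intervals $I_j$ are disjoint. Under the base dataset, some $I_j$ therefore contains $x(r)$ with probability at most $1/(L-1)$. Applying DP $2m$ times and using (22), its probability under dataset $j$ is at most

$$e^{2m\varepsilon}\Big(\frac1{L-1}+\frac\delta\varepsilon\Big)\le\frac{2e^{2\ell}}{L-1}\le\frac12.$$

On this dataset, $\mathbb E\,\mathcal E\ge h/4\ge\ell a/(8M\varepsilon)$.

If $\omega\le e^4$, then $\ell a\ge\sqrt\omega/12.5$. Otherwise, $a\ge0.6$ and $\ln(1+\sqrt\omega)\le3\ell$. In both cases $\ell a\ge\ln(1+\sqrt\omega)/12.5$, which proves the lower bound in (14). ∎
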